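\documentclass[11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{lmodern,microtype}
\usepackage{mathtools,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{rmk}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\mm}{\mathbb{M}}
\newcommand{\dd}{\mathbb{D}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\pnorm}[2]{\|#1\|_{#2}}
\newcommand{\rel}[2]{H(#1\,\|\,#2)}
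\DeclareMathOperator{\trace}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\real}{Re}
\allowdisplaybreaks

\begin{document}
\title[Condition-free power iteration]{Condition-free power iteration via quantum relative entropy\\[0.5ex]
{\normalfont (with application to R\'enyi information and $p$-Bures--Wasserstein barycenters)}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a parameter-free iteration for the Schatten $q\to t$ norm of a completely positive map between matrix algebras, taken over positive inputs, for all finite $t>0$ and $q>\max\{1,t\}$. Each step contracts the relative entropy from the maximizer by the sharp factor $|1-t|/(q-\min\{1,t\})$, whatever the map and the dimension. The proof rests on a data processing inequality with two exponents, whose exact range we determine. As a consequence, sandwiched R\'enyi conditional entropies and mutual informations of every finite order $\alpha>1/2$, $\alpha\ne1$, are computed at the linear rate $(1-1/\alpha)^2$, uniformly in the state. For $1<p\le2$ and positive semidefinite data, $k$ steps from the arithmetic mean solve the $p$-Bures--Wasserstein barycenter problem to relative objective error $((2-p)/p)^k$, with no dependence on dimension or conditioning.
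\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}

Write $\mm_n$ for the complex $n\times n$ matrices and $\dd_n$ for the states, that is, the positive semidefinite matrices of trace one. Let $\Ec:\mm_n\to\mm_m$ be completely positive, with trace adjoint $\Ec^*$, and fix finite exponents $t>0$ and $q>\max\{1,t\}$. Our subject is the computation of
\begin{equation}\label{eq:problem}
  N_\star:=\max_{\sigma\in\dd_n}N(\sigma),
  \qquad
  N(\sigma):=\pnorm{\Ec(\sigma^{1/q})}{t},
\end{equation}
where $\pnorm{\cdot}{t}$ is the Schatten norm or quasi-norm. For $t\ge1$, $N_\star$ is the operator norm of $\Ec$ from $S_q$ to $S_t$ \citep{audenaert2009}. The range $t\le1$ contains the optimized sandwiched R\'enyi quantities of quantum information, and the $p$-Bures--Wasserstein barycenters of \citet{sra2026}.

We call $\Ec$ \emph{nondegenerate} if $\Ec(I)\succ0$ and $\Ec^*(I)\succ0$. Any nonzero $\Ec$ becomes nondegenerate, with the same $N_\star$, on restricting to the ranges of these two matrices. Put $t_0:=\min\{1,t\}$. For a state $\sigma\succ0$, define
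\begin{equation}\label{eq:iteration}
  G(\sigma):=\Ec^*\bigl(\Ec(\sigma^{1/q})^{t-1}\bigr),
  \quad
  R(\sigma):=\exp\frac{q\log G(\sigma)+(1-t_0)\log\sigma}{q-t_0},
  \quad
  \Lc(\sigma):=\frac{R(\sigma)}{\trace R(\sigma)}.
\end{equation}
One step of $\Lc$ applies $\Ec$ and $\Ec^*$ once each and takes a fixed number of eigendecompositions.

For $t\ge1$, $\Lc$ is the matrix form of the power method of \citet{boyd1974}. On nonnegative vectors, that method contracts Hilbert's projective metric by the factor $(t-1)/(q-1)$; see \citet{gautier2021}. The matrix form was studied by \citet{shahverdi2022} and by \citet{kochanowski2025}, who also show that $N_\star$ is efficiently computable for $q\ge t\ge1$. The projective argument needs $x^{t-1}$ and $x^{1/(q-1)}$ to preserve or reverse the L\"owner order, so for matrices it applies only when $t\le2\le q$. This excludes the barycenter problem for every $p<2$.

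We measure progress instead by the relative entropy $\rel PQ:=\trace[P(\log P-\log Q)-P+Q]$. The restriction then disappears.

\begin{theorem}[Entropy contraction]\label{thm:main}
Let $\Ec$ be completely positive and nondegenerate, let $t>0$ and $\max\{1,t\}<q<\infty$, and put
\begin{equation}\label{eq:theta}
  \theta:=\frac{|1-t|}{q-\min\{1,t\}}\in[0,1).
\end{equation}
Then $N$ has a unique maximizer $\sigma_\star$, it is positive definite, and every state $\sigma\succ0$ satisfies
\begin{equation}\label{eq:main}
  \boxed{\ \rel{\sigma_\star}{\Lc(\sigma)}\le\theta\,\rel{\sigma_\star}{\sigma},
  \qquad
  q\log\frac{N_\star}{N(\sigma)}\le\rel{\sigma_\star}{\sigma}.\ }
\end{equation}
In particular, the iterates $\sigma_k:=\Lc^k(I/n)$ satisfy $N(\sigma_k)\le N_\star\le n^{\theta^k/q}N(\sigma_k)$.
\end{theorem}

Thus, for fixed exponents, relative accuracy $\varepsilon$ takes $O(\log\log n+\log(1/\varepsilon))$ steps for every map. No factor smaller than $\theta$ is valid in \eqref{eq:main} for all maps (Example~\ref{ex:sharp}).

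Relative entropy is a classical potential for multiplicative algorithms \citep{arimoto1972,csiszar1984}, and it gives linear rates for some commutative problems \citep{zhang2011}. Matrix updates in logarithmic coordinates appear in \citet{lin2021} and \citet{zhao2022}, with $O(1/k)$ guarantees. To carry the potential through $\Ec$ and the intervening matrix powers, we prove the following inequality.

\begin{theorem}[Data processing with two exponents]\label{thm:dpi}
Let $a,b\in\reals$ satisfy
\begin{equation}\label{eq:range}
  a\le b,\qquad a\le1,\qquad b\ge0.
\end{equation}
Let $\Ec$ be completely positive, and let $\rho,\omega\succ0$ be states with
\begin{equation}\label{eq:balance}
  \Ec(\rho^a)=\omega^b,\qquad \Ec^*(\omega^{1-b})=\rho^{1-a}.
\end{equation}
Then, for every $W\succ0$,
\begin{equation}\label{eq:dpi}
  \trace\omega\bigl(b\log\omega-\log\Ec(W)\bigr)\le\trace\rho\bigl(a\log\rho-\log W\bigr).
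\end{equation}
\end{theorem}

The case $a=b=1$ is the monotonicity of relative entropy under channels \citep{lindblad1975}, and $a=b=0$ is Jensen's operator inequality for the logarithm. Outside \eqref{eq:range} the statement is false (Appendix~\ref{app:range}). For $(a,b)=(1/q,1/t)$ and $N_\star=1$, the equations \eqref{eq:balance} are the Lagrange conditions of \eqref{eq:problem}, and \eqref{eq:range} reads $q\ge\max\{1,t\}$.

\medskip\noindent\emph{\textbf{R\'enyi information.}}
The $\alpha$-$z$ R\'enyi divergence \citep{audenaert2015} is
\[
  \mathsf D_{\alpha,z}(\rho\,\|\,\eta):=\frac1{\alpha-1}\log\trace\bigl(\rho^{\frac\alpha{2z}}\eta^{\frac{1-\alpha}z}\rho^{\frac\alpha{2z}}\bigr)^z,
\]
and $z=\alpha$ gives the sandwiched divergence \citep{muller2013,wilde2014}. For a bipartite state $\rho_{AB}$ and a state $\tau\succ0$ on $A$, set
\begin{equation}\label{eq:information}
  J(\sigma):=\mathsf D_{\alpha,z}(\rho_{AB}\,\|\,\tau\otimes\sigma),
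  \qquad
  J_\star:=\inf\{J(\sigma):\sigma\succ0\text{ a state on }B\}.
\end{equation}
With $\tau=\rho_A$ this is the R\'enyi mutual information. With $\tau=I/d_A$, the number $\log d_A-J_\star$ is the optimized conditional entropy. See \citet{hayashi2016} and the survey of \citet{rubboli2026} for their operational roles.

Sibson's identity gives $J_\star$ in closed form at $z=1$. In the sandwiched case, \citet{hayashi2016} describe the minimizer by a fixed-point equation. The available methods include mirror descent, which converges asymptotically \citep{you2022}, and interior-point methods for $1/2\le\alpha\le2$ \citep{he2025}. For related averaging problems, \citet{bhatia2018} obtain a linear rate that depends on spectral bounds, and \citet{chu2025} obtain one that depends only on $\alpha$ at $z=1$. Theorem~\ref{thm:main} gives a rate of the latter kind at every finite sandwiched order above $1/2$.

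\begin{theorem}[Sandwiched R\'enyi information]\label{thm:renyi}
Let $z=\alpha\in(\frac12,1)\cup(1,\infty)$ and $\gamma:=|1-1/\alpha|$. Let $\rho_{AB}$ and $\tau\succ0$ be finite-dimensional states, with $B$ restricted so that $\rho_B\succ0$. Then $k$ steps of \eqref{eq:iteration}, with the map and start given in Section~\ref{sec:renyi}, produce a number $J_k$ such that
\begin{align}
  J_\star\le J_k&\le(1+\gamma^{2k+1})\,J_\star &&\text{if }\alpha<1,\label{eq:renyi-below}\\
  J_k\le J_\star&\le J_k+\gamma^{2k}\log\rank\rho_{AB} &&\text{if }\alpha>1.\label{eq:renyi-above}
\end{align}
\end{theorem}

Theorem~\ref{thm:alphaz} gives a state-independent linear rate for all $\alpha>0$, $\alpha\ne1$, and $z>\max\{0,1-\alpha\}$.

\subsection{Barycenters}\label{sec:intro-bary}

For $A,B\succeq0$ and $1\le p\le2$, let
\[
  D_p(A,B)^2:=\trace A^p+\trace B^p-2\trace(A^{1/2}BA^{1/2})^{p/2}.
\]
\citet{sra2026} and \citet{vuong2026} proved that $D_p$ is a metric. Given $A_1,\dots,A_r\succeq0$ and positive weights $w_i$ summing to one, a barycenter minimizes $\Fc_w(X):=\sum_iw_iD_p(X,A_i)^2$ over $X\succeq0$. To compute it, \citet{sra2026} iterates
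\begin{equation}\label{eq:T}
  \Tc(X):=X^{-1/2}S(X)^{2/p}X^{-1/2},
  \qquad
  S(X):=\sum_iw_i(X^{1/2}A_iX^{1/2})^{p/2},
\end{equation}
which extends the $p=1$ method of \citet{alvarez2016}. He proves linear convergence for positive definite data. The certified gain per step can be exponentially small in the dimension, and is as low as $10^{-57}$ on his instances with $n\le5$ \citep[Remark~5.9]{sra2026}. At $p=1$, damped and projected variants have dimension-free rates that depend polynomially on the condition number \citep{altschuler2021,afham2026}.

With $q=p$ and $t=p/2$, our iteration takes the form
\begin{equation}\label{eq:Lp}
  \Lc_p(X):=\exp\Bigl(\tfrac2p\log\bigl(X^{-1/2}S(X)X^{-1/2}\bigr)+\tfrac{2-p}p\log X\Bigr).
\end{equation}
Like $\Tc$, it needs one pass over the data, and it equals $\Tc(X)$ whenever $X$ commutes with $S(X)$. For $p>1$ its guarantee involves nothing but $p$.

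\begin{theorem}[Condition-free barycenters]\label{thm:bary}
Let $1<p\le2$ and $A_1,\dots,A_r\succeq0$, and suppose that $\bar A:=\sum_iw_iA_i\succ0$. Let $X_\star$ be the barycenter, $X_0:=\bar A$, and $X_{k+1}:=\Lc_p(X_k)$. Then, for every $k\ge0$,
\begin{equation}\label{eq:bary-rate}
  \max\bigl\{\Fc_w(X_k)-\Fc_w(X_\star),\ D_p(X_k,X_\star)^2\bigr\}
  \le\Bigl(\frac{2-p}p\Bigr)^k\Fc_w(X_\star).
\end{equation}
\end{theorem}

If $\bar A$ is singular, one works on its range. At $p=3/2$, for example, $28$ passes give relative error below $10^{-13}$ on every instance. For the original map $\Tc$ we prove less: with positive definite data, the same factor bounds its asymptotic rate (Appendix~\ref{app:local}).

\subsection{Notation and elementary facts}\label{sec:notation}

Logarithms are natural, $\ip XY:=\trace X^*Y$, and $s_j(X)$ is the $j$th largest singular value. Steps are counted in exact arithmetic. We use the standard results on operator monotone functions, operator convex functions and majorization in \citet{bhatia1997}.

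The scalar bound $(\sqrt x-\sqrt y)^2\le x\log(x/y)-x+y$, summed over pairs of eigenvectors of $P,Q\succ0$, gives
\begin{equation}\label{eq:klein}
  \pnorm{P^{1/2}-Q^{1/2}}{2}^2\le\rel PQ.
\end{equation}
For $Y\succeq0$, a state $\sigma\succ0$ and $\gamma>0$, H\"older's inequality for $Y^{1/2}=(Y^{1/2}\sigma^{-\gamma/2})\sigma^{\gamma/2}$ gives
\begin{equation}\label{eq:reverse-holder}
  \pnorm{Y}{1/(1+\gamma)}\le\trace Y\sigma^{-\gamma}.
\end{equation}
We also need the Golden--Thompson inequality in Schatten norms \citep{araki1990}: for $P,Q\succ0$ and $v\ge1$,
\begin{equation}\label{eq:gt}
  \pnorm{\exp(\log P+\log Q)}{v}\le\pnorm{Q^{1/2}PQ^{1/2}}{v}.
\end{equation}

\section{Data processing with two exponents}\label{sec:dpi}

Both sides of \eqref{eq:dpi} belong to one family of functionals. For a state $\rho\succ0$, a matrix $M\succ0$ and $c\in\reals$, put
\[
  \ell_c^\rho(M):=\trace\rho\log(\rho^{c/2}M\rho^{c/2})-c\trace\rho\log\rho.
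\]
We show that $\ell_c$ increases with $c$, and that for $0\le c\le1$ it increases under unital completely positive maps that preserve the state. The first fact is an inequality of \citet{hiai1993}. We include a proof because we later need its strict form.

\begin{lemma}[Monotonicity in the exponent]\label{lem:exponent}
The function $c\mapsto\ell_c^\rho(M)$ is nondecreasing on $\reals$. It is strictly increasing unless $M$ commutes with $\rho$.
\end{lemma}

\begin{proof}
Let $W:=\rho^{c/2}M\rho^{c/2}$ and $h:=\log\rho$, so that $\partial_cW=\frac12(hW+Wh)$. Work in an eigenbasis of $W$, with eigenvalues $\mu_j$. By the Daleckii--Krein formula, the $(j,k)$ entry of $\partial_c\log W$ is $h_{jk}$ multiplied by
\[
  \frac u2\coth\frac u2
  =1+\sum_{l\ge1}\frac{2u^2}{u^2+4\pi^2l^2}
  =1+\sum_{l\ge1}\int_\reals(1-e^{isu})\,2\pi l\,e^{-2\pi l|s|}\,ds,
  \qquad u:=\log\frac{\mu_j}{\mu_k}.
\]
The number $e^{isu}h_{jk}$ is the $(j,k)$ entry of $W^{is}hW^{-is}$. Pairing with $\rho$ therefore gives
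\[
  \partial_c\ell_c^\rho(M)=\sum_{l\ge1}\int_\reals\rel{\rho}{W^{is}\rho W^{-is}}\,2\pi l\,e^{-2\pi l|s|}\,ds\ge0.
\]
The right side vanishes only if $W$, and hence $M$, commutes with $\rho$.
\end{proof}

For the second fact we adapt the relative modular operator argument of \citet{petz1986}. The isometry in that argument is replaced by an interpolated contraction.

\begin{lemma}[Monotonicity at a fixed exponent]\label{lem:fixed}
Let $\Lambda:\mm_n\to\mm_m$ be unital and completely positive, and let $\rho,\omega\succ0$ be states with $\Lambda^*(\omega)=\rho$. Then $\ell_c^\rho(M)\le\ell_c^\omega(\Lambda(M))$ for all $M\succ0$ and $0\le c\le1$.
\end{lemma}

\begin{proof}
We use the Schwarz inequality of \citet{lieb1974}: for $Z\in\mm_n$ and $M\succ0$,
\begin{equation}\label{eq:schwarz}
  \Lambda(Z)^*\Lambda(M)^{-1}\Lambda(Z)\preceq\Lambda(Z^*M^{-1}Z).
\end{equation}
For $0\le\real\zeta\le1$, define $V_\zeta:\mm_n\to\mm_m$ by
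\[
  V_\zeta\bigl(\rho^{\zeta/2}Z\rho^{(1-\zeta)/2}\bigr):=\omega^{\zeta/2}\Lambda(Z)\,\omega^{(1-\zeta)/2}.
\]
By \eqref{eq:schwarz} with $M=I$, we have $\pnorm{\Lambda(Z)\omega^{1/2}}2^2\le\trace\omega\Lambda(Z^*Z)=\pnorm{Z\rho^{1/2}}2^2$. So $V_0$ is a Hilbert--Schmidt contraction, and replacing $Z$ by $Z^*$ shows the same for $V_1$. An imaginary shift of $\zeta$ composes $V_\zeta$ with unitary conjugations. By the three-lines theorem, $V:=V_c$ is a contraction.

Put $W:=\rho^{c/2}M\rho^{c/2}$ and $W':=\omega^{c/2}\Lambda(M)\omega^{c/2}$. Define positive definite operators on the two Hilbert--Schmidt spaces by
\[
  \Delta\xi:=W^{-1}\xi\rho^c,\qquad \Delta'\eta:=(W')^{-1}\eta\,\omega^c.
\]
For $\xi=\rho^{c/2}Z\rho^{(1-c)/2}$, inequality \eqref{eq:schwarz} gives
\[
  \ip{V\xi}{\Delta'V\xi}=\trace\omega\Lambda(Z)^*\Lambda(M)^{-1}\Lambda(Z)
  \le\trace\rho Z^*M^{-1}Z=\ip{\xi}{\Delta\xi}.
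\]
Hence $V^*(\Delta'+s)V\preceq\Delta+s$ for $s\ge0$. This says that $(\Delta'+s)^{1/2}V(\Delta+s)^{-1/2}$ is a contraction. Its adjoint is then a contraction too, so
\begin{equation}\label{eq:resolvent}
  V(\Delta+s)^{-1}V^*\preceq(\Delta'+s)^{-1}.
\end{equation}
Moreover $\ip{\omega^{1/2}}{V\xi}=\trace\omega\Lambda(Z)=\trace\rho Z=\ip{\rho^{1/2}}\xi$, so $V^*\omega^{1/2}=\rho^{1/2}$. Both $\omega^{1/2}$ and $\rho^{1/2}$ are unit vectors. Evaluate \eqref{eq:resolvent} at $\omega^{1/2}$ and use $-\log x=\int_0^\infty[(x+s)^{-1}-(1+s)^{-1}]\,ds$ to obtain
\[
  -\ip{\rho^{1/2}}{(\log\Delta)\rho^{1/2}}\le-\ip{\omega^{1/2}}{(\log\Delta')\omega^{1/2}}.
\]
Since $-(\log\Delta)\xi=(\log W)\xi-c\,\xi\log\rho$, the left side is $\ell_c^\rho(M)$. Likewise the right side is $\ell_c^\omega(\Lambda(M))$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:dpi}}]
Define
\begin{equation}\label{eq:Lambda}
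  \Lambda(M):=\omega^{-b/2}\,\Ec(\rho^{a/2}M\rho^{a/2})\,\omega^{-b/2}.
\end{equation}
The two equations in \eqref{eq:balance} are equivalent to $\Lambda(I)=I$ and $\Lambda^*(\omega)=\rho$. With $M:=\rho^{-a/2}W\rho^{-a/2}$, the claim \eqref{eq:dpi} reads $\ell_a^\rho(M)\le\ell_b^\omega(\Lambda(M))$. By \eqref{eq:range}, the number $c:=\max\{a,0\}$ lies in $[a,b]\cap[0,1]$. The two lemmas give
\[
  \ell_a^\rho(M)\le\ell_c^\rho(M)\le\ell_c^\omega(\Lambda(M))\le\ell_b^\omega(\Lambda(M)).\qedhere
\]
\end{proof}

\section{Proof of \texorpdfstring{Theorem~\ref{thm:main}}{Theorem 1.1}}\label{sec:proof}

We use Theorem~\ref{thm:dpi} twice at a maximizer, once for $\Ec$ and once for $\Ec^*$. This controls $\log R(\sigma)$. A separate estimate controls the trace by which $R(\sigma)$ is divided.

\subsection{The maximizer}

Write $\Psi(X):=\trace\Ec(X)^t$, so that $N_\star^t$ is the maximum of $\Psi$ over $X\succeq0$ with $\pnorm Xq=1$. To a state $\sigma\succ0$ we attach the output state
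\[
  \omega(\sigma):=\Ec(\sigma^{1/q})^t/N(\sigma)^t\succ0.
\]
The perturbation in the next proof follows \citet[Lemma~3.2]{sra2026}.

\begin{lemma}[Balance at a maximizer]\label{lem:maximizer}
Every maximizer $\sigma_\star$ of $N$ is positive definite. With $\omega_\star:=\omega(\sigma_\star)$,
\begin{equation}\label{eq:euler}
  \Ec(\sigma_\star^{1/q})=N_\star\,\omega_\star^{1/t},
  \qquad
  \Ec^*(\omega_\star^{1-1/t})=N_\star\,\sigma_\star^{1-1/q}.
\end{equation}
\end{lemma}

\begin{proof}
Suppose that $X:=\sigma_\star^{1/q}$ has a nonzero kernel, with projection $E$. Put $X_\varepsilon:=X+\varepsilon E$ for $0<\varepsilon\le1$, so that $0\prec X_\varepsilon\preceq I$. Nondegeneracy gives $\trace\Ec(E)=\trace E\,\Ec^*(I)>0$. If $t\le1$, then
\[
  \partial_\varepsilon\Psi(X_\varepsilon)=t\trace\Ec(X_\varepsilon)^{t-1}\Ec(E)\ge t\,\pnorm{\Ec(I)}\infty^{t-1}\trace\Ec(E).
\]
If $t\ge1$, then $Y\mapsto\trace Y^t$ is superadditive on positive matrices, so $\Psi(X_\varepsilon)\ge\Psi(X)+\varepsilon^t\Psi(E)$. In either case $\Psi$ gains at least a positive multiple of $\varepsilon^{\max\{1,t\}}$. On the other hand, $\pnorm{X_\varepsilon}q=1+O(\varepsilon^q)$. Since $q>\max\{1,t\}$, this contradicts maximality for small $\varepsilon$.

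The first equation in \eqref{eq:euler} is the definition of $\omega_\star$. The Lagrange condition at $X\succ0$ is $\Ec^*(\Ec(X)^{t-1})=\lambda X^{q-1}$. Pairing it with $X$ gives $\lambda=N_\star^t$, and the second equation follows.
\end{proof}

\subsection{The normalizing constant}

For $t<1$, the coefficient $q/(q-t)$ of $\log G$ exceeds one, and the Golden--Thompson inequality alone does not bound $\trace R(\sigma)$. We interpolate from a coisometry, as in the proof of the partition inequality of \citet{sra2026}. To allow quasi-norms we pass through exterior powers, as in \citet{hiai2017}.

\begin{lemma}[Trace bound]\label{lem:trace}
Suppose $N_\star=1$, and let $\sigma\succ0$ be a state. Then $\trace R(\sigma)\le1$ if $t\le1$, and $\trace R(\sigma)\le N(\sigma)^{q\theta}$ if $t\ge1$.
\end{lemma}

\begin{proof}
Put $X:=\sigma^{1/q}$, $Y:=\Ec(X)$ and $G:=G(\sigma)$. Let $Z\succ0$ satisfy $\pnorm Zq=1$.

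If $t\ge1$, H\"older's inequality gives $\trace GZ=\trace Y^{t-1}\Ec(Z)\le N(\sigma)^{t-1}$. Thus $\pnorm G{q/(q-1)}\le N(\sigma)^{t-1}$. This is the claim, because $R(\sigma)=G^{q/(q-1)}$.

Let $t<1$. Write $\Ec(\cdot)=K(\,\cdot\otimes I)K^*$, where $K$ is the row of Kraus operators. On the strip $0\le\real\zeta\le1$, consider the bounded analytic function
\[
  f(\zeta):=Y^{(\zeta-1)/2}K\bigl(X^{(1-\zeta)/2}Z^{\zeta/2}\otimes I\bigr),
\]
which has rank $m$ everywhere. For real $s$,
\begin{align}
  f(is)f(is)^*&=I,\label{eq:left-line}\\
  f(1+is)f(1+is)^*&=Y^{is/2}\,\Ec(X^{-is/2}ZX^{is/2})\,Y^{-is/2}.\label{eq:right-line}
\end{align}
The argument of $\Ec$ in \eqref{eq:right-line} is positive and has $q$-norm one. Therefore $\sum_js_j(f(1+is))^{2t}\le1$.

For $k\le m$, the function $\log\pnorm{\wedge^kf(\zeta)}\infty=\sum_{j\le k}\log s_j(f(\zeta))$ is bounded and subharmonic. It vanishes on the left boundary by \eqref{eq:left-line}. The harmonic measure of the strip at $\zeta=t$ restricts on the right boundary to $t\mu$, where $\mu$ is a probability measure. Hence
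\[
  \sum_{j\le k}\log s_j(f(t))\le\sum_{j\le k}t\int\log s_j(f(1+is))\,d\mu(s),\qquad 1\le k\le m.
\]
Apply the increasing convex function $e^{2x}$ to this weak majorization, and then Jensen's inequality:
\[
  \pnorm{f(t)}2^2\le\int\sum_js_j(f(1+is))^{2t}\,d\mu(s)\le1.
\]
The left side equals $\trace PZ^t$, where $P:=X^{(1-t)/2}GX^{(1-t)/2}$. Maximizing over $Z$ gives $\pnorm Pv\le1$ for $v:=q/(q-t)$, the exponent conjugate to $q/t$. Finally $R(\sigma)=\exp(v[\log G+(1-t)\log X])$, so \eqref{eq:gt} yields $\trace R(\sigma)\le\pnorm Pv^v\le1$.
\end{proof}

\subsection{The contraction}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
Multiplying $\Ec$ by a positive constant changes neither $\Lc$ nor the maximizers, so we assume $N_\star=1$. By compactness a maximizer $\sigma_\star$ exists; fix any one. For a state $\sigma\succ0$, abbreviate
\[
  h:=\rel{\sigma_\star}\sigma,\qquad
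  d:=\tfrac qt\,\rel{\omega_\star}{\omega(\sigma)},\qquad
  \delta:=-q\log N(\sigma).
\]
All three numbers are nonnegative.

By \eqref{eq:euler}, Theorem~\ref{thm:dpi} applies to $\Ec$, with input state $\sigma_\star$, output state $\omega_\star$, and $(a,b)=(1/q,1/t)$. Take $W=\sigma^{1/q}$, so that $\Ec(W)=N(\sigma)\omega(\sigma)^{1/t}$. After multiplication by $q$, the conclusion is
\begin{equation}\label{eq:forward}
  d+\delta\le h.
\end{equation}
This proves the second inequality in \eqref{eq:main}.

Theorem~\ref{thm:dpi} also applies to $\Ec^*$, with input state $\omega_\star$, output state $\sigma_\star$, and $(a,b)=(1-1/t,1-1/q)$. Take $W=N(\sigma)^{t-1}\omega(\sigma)^{1-1/t}$, so that $\Ec^*(W)=G(\sigma)$. After multiplication by $q$, we get
\begin{equation}\label{eq:backward}
  \trace\sigma_\star\bigl((q-1)\log\sigma_\star-q\log G(\sigma)\bigr)\le(t-1)(d+\delta).
\end{equation}

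Suppose $t\le1$. Add $(1-t)h$ to \eqref{eq:backward}, divide by $q-t$, and use $d\ge0$:
\begin{equation}\label{eq:unnormalized}
  \trace\sigma_\star\bigl(\log\sigma_\star-\log R(\sigma)\bigr)\le\theta(h-\delta).
\end{equation}
Replacing $R(\sigma)$ by $\Lc(\sigma)$ adds $\log\trace R(\sigma)$ to the left side. This term is nonpositive by Lemma~\ref{lem:trace}.

Suppose $t\ge1$. Dividing \eqref{eq:backward} by $q-1$ bounds the left side of \eqref{eq:unnormalized} by $\theta(d+\delta)$. Lemma~\ref{lem:trace} gives $\log\trace R(\sigma)\le-\theta\delta$. Thus $\rel{\sigma_\star}{\Lc(\sigma)}\le\theta d$, and $d\le h-\delta$ by \eqref{eq:forward}.

In both cases we have proved
\begin{equation}\label{eq:strong}
  \rel{\sigma_\star}{\Lc(\sigma)}\le\theta\Bigl(\rel{\sigma_\star}\sigma-q\log\frac{N_\star}{N(\sigma)}\Bigr),
\end{equation}
which implies the first inequality in \eqref{eq:main}. Since $\rel{\sigma_\star}{I/n}\le\log n$, the bound on $N(\sigma_k)$ follows. By \eqref{eq:klein}, the sequence $\sigma_k$ converges to $\sigma_\star$. The sequence does not depend on which maximizer we fixed, so the maximizer is unique.
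\end{proof}

\begin{example}[The factor $\theta$ is optimal]\label{ex:sharp}
On $\mm_2$, let $\Ec$ be the trace if $t\le1$ and the identity map if $t\ge1$. By uniqueness and unitary invariance, $\sigma_\star=I/2$. In both cases $\Lc(\sigma)=\sigma^\theta/\trace\sigma^\theta$. For $\sigma=\diag(1-\varepsilon,\varepsilon)$ and $\varepsilon\downarrow0$,
\[
  \rel{\sigma_\star}\sigma=\tfrac12\log\tfrac1\varepsilon+O(1),
  \qquad
  \rel{\sigma_\star}{\Lc(\sigma)}=\tfrac\theta2\log\tfrac1\varepsilon+O(1).
\]
\end{example}

\begin{rmk}[The boundary exponents]\label{rem:boundary}
The bracket in \eqref{eq:strong} is nonnegative and $\theta\le1$. Summing along the iterates from $I/n$ therefore gives
\[
  \min_{0\le j\le k}q\log\frac{N_\star}{N(\sigma_j)}\le\frac{\log n}{k+1}.
\]
For fixed $k$ and $t\ne1$, the left side is continuous as $q\downarrow\max\{1,t\}$. So this sublinear bound also holds at $q=\max\{1,t\}$, where $\theta=1$.
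\end{rmk}

\section{R\'enyi information}\label{sec:renyi}

Fix $\rho=\rho_{AB}$ with $\rho_B\succ0$ and a state $\tau\succ0$, and put $\gamma:=|\alpha-1|/z$. Define
\[
  \Kc(X):=\rho^{\frac\alpha{2z}}\bigl(\tau^{\frac{1-\alpha}z}\otimes X\bigr)\rho^{\frac\alpha{2z}},
\]
a completely positive map from the operators on $B$ to the operators on $\ran\rho$. It is nondegenerate: $\Kc(I)$ is definite on $\ran\rho$, and $\Kc^*(I)$ dominates a positive multiple of $\rho_B$. In this notation,
\begin{equation}\label{eq:J}
  J(\sigma)=-\tfrac1\gamma\log\pnorm{\Kc(\sigma^\gamma)}z\quad(\alpha<1),
  \qquad
  J(\sigma)=\tfrac1\gamma\log\pnorm{\Kc(\sigma^{-\gamma})}z\quad(\alpha>1).
\end{equation}
We define the estimates $J_k$ in three cases.
\begin{itemize}
\item[(a)] If $\alpha<1$, iterate \eqref{eq:iteration} with $\Ec=\Kc$, $q=1/\gamma$ and $t=z$. Set $J_k:=J(\sigma_k)$.
\item[(b)] If $\alpha>1$ and $z>1$, iterate \eqref{eq:iteration} with $\Ec=\Kc^*$, $q=z/(z-1)$ and $t=1/(1+\gamma)$. The iterates $\xi_k$ are states on $\ran\rho$. Set $J_k:=\gamma^{-1}\log N(\xi_k)$.
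\item[(c)] If $\alpha>1$ and $z\le1$, let $\sigma_{k+1}$ be the state proportional to $[\Kc^*(\Kc(\sigma_k^{-\gamma})^{z-1})]^{1/(1+\gamma)}$. Set $J_k:=J(\sigma_k)$.
\end{itemize}
Case (b) uses the usual duality for R\'enyi quantities \citep{beigi2013,muller2013,hayashi2016}. Case (c) needs only the L\"owner order, and is included to complete the range.

\begin{theorem}[The $\alpha$-$z$ family]\label{thm:alphaz}
Let $\alpha>0$, $\alpha\ne1$, and $z>\max\{0,1-\alpha\}$ be finite. Start the iteration above at the maximally mixed state. Then $|J_k-J_\star|\le C\theta^k$, where $\theta<1$ and $C$ are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{@{}lcc@{}}
\toprule
range & $\theta$ & $C$\\
\midrule
$\alpha<1,\ z\le1$ & $\frac{(1-\alpha)(1-z)}{\alpha z}$ & $\log d_B$\\
$\alpha<1,\ z>1$ & $\frac{(1-\alpha)(z-1)}{\alpha+z-1}$ & $\log d_B$\\
$\alpha>1,\ z>1$ & $\frac{(\alpha-1)(z-1)}{\alpha z}$ & $\frac{z-1}{\alpha-1}\log\rank\rho$\\
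$\alpha>1,\ z\le1$ & $\frac{\alpha-1}{\alpha+z-1}$ & $\log d_B$\\
\bottomrule
\end{tabular}
\end{center}
Moreover $J_k\le J_\star$ in case \textup{(b)}, and $J_k\ge J_\star$ otherwise.
\end{theorem}

This covers every finite pair $(\alpha,z)$ with $\alpha\ne1$ in the data processing region of \citet{zhang2020}, except the boundary segment $z=1-\alpha$.

\begin{proof}
(a) Here $q=z/(1-\alpha)>\max\{1,z\}$, and $J=-q\log N$ by \eqref{eq:J}. For any start $\sigma_0\succ0$, Theorem~\ref{thm:main} gives
\begin{equation}\label{eq:any-start}
  0\le J(\sigma_k)-J_\star\le\theta^k\rel{\sigma_\star}{\sigma_0}.
\end{equation}
Substituting $q$ and $t$ into \eqref{eq:theta} gives the first two rows.

(b) For states $\sigma\succ0$ and $\xi$, H\"older's inequality and \eqref{eq:reverse-holder} give
\[
  \pnorm{\Kc(\sigma^{-\gamma})}z\ge\trace\xi^{1/q}\Kc(\sigma^{-\gamma})=\trace\Kc^*(\xi^{1/q})\sigma^{-\gamma}\ge N(\xi).
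\]
Since $1-1/t=-\gamma$ and $1-1/q=1/z$, the second equation in \eqref{eq:euler} reads $\Kc(\omega_\star^{-\gamma})=N_\star\xi_\star^{1/z}$, where $\xi_\star$ maximizes $N$. So equality holds throughout at $(\sigma,\xi)=(\omega_\star,\xi_\star)$, and $J_\star=\gamma^{-1}\log N_\star$. Theorem~\ref{thm:main} now gives
\[
  0\le J_\star-J_k\le(q\gamma)^{-1}\theta^k\log\rank\rho.
\]
Here $(q\gamma)^{-1}=(z-1)/(\alpha-1)$ and $\theta=(1-t)/(q-t)=(\alpha-1)(z-1)/(\alpha z)$.

(c) The function $\pnorm{\Kc(\sigma^{-\gamma})}z$ is at least $\trace\Kc^*(I)\sigma^{-\gamma}$, so it attains its minimum at some $\sigma_\star\succ0$. Rescale $\Kc$ so that the minimum is one; this shifts $J$ by a constant. Put $Y_\star:=\Kc(\sigma_\star^{-\gamma})$. The Lagrange condition in the variable $\sigma^{-\gamma}$ is $\Kc^*(Y_\star^{z-1})=\sigma_\star^{1+\gamma}$.

Suppose $\sigma_k^{-\gamma}\preceq e^u\sigma_\star^{-\gamma}$. Then $Y:=\Kc(\sigma_k^{-\gamma})\preceq e^uY_\star$, so $J_k-J_\star\le u/\gamma$. Since $-1<z-1\le0$, we also have $G:=\Kc^*(Y^{z-1})\succeq e^{(z-1)u}\sigma_\star^{1+\gamma}$. By \eqref{eq:reverse-holder},
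\[
  g:=\pnorm G{1/(1+\gamma)}\le\trace G\sigma_k^{-\gamma}=\trace Y^z\le e^{zu}.
\]
Hence $\sigma_{k+1}^{1+\gamma}=G/g\succeq e^{-u}\sigma_\star^{1+\gamma}$. Raising this to the power $-\theta$, where $\theta=\gamma/(1+\gamma)$, gives $\sigma_{k+1}^{-\gamma}\preceq e^{\theta u}\sigma_\star^{-\gamma}$. At $k=0$ we may take $u=\gamma\log d_B$, and induction gives the last row.
\end{proof}

For sandwiched orders below one, starting from the marginal $\rho_B$ removes the dimension from the bound. The quality of $\rho_B$ itself as a substitute for the minimizer, which is the case $k=0$, is studied by \citet{schmitt2026}.

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:renyi}}]
At $z=\alpha$, the first and third rows of the table give $\theta=\gamma^2$. The third row is \eqref{eq:renyi-above}.

Let $1/2<\alpha<1$, and use case (a) with $\sigma_0:=\rho_B$. By \eqref{eq:any-start}, it suffices to show that $\rel{\sigma_\star}{\rho_B}\le\gamma J_\star$. Put $L:=\rho^{1/2}(\tau\otimes\sigma_\star)^{\gamma/2}$ and $P:=(L^*L)^\alpha$. Then $\Kc(\sigma_\star^\gamma)=LL^*$, and $L^*(LL^*)^{\alpha-1}L=P$ with the power taken on $\ran\rho$. Conjugating the second equation in \eqref{eq:euler} by $\sigma_\star^{\gamma/2}$ therefore gives
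\[
  \trace_AP=N_\star^\alpha\sigma_\star.
\]
Write operators on $AB$ in blocks along an eigenbasis of $\tau$, with eigenvalues $\tau_i$. The power $1/\alpha=1+\gamma$ lies in $(1,2)$, so it is operator convex. Apply Jensen's inequality first to the weights $\tau_i$ and then to each compression:
\[
  N_\star\sigma_\star^{1+\gamma}
  =\Bigl(\sum_i\tau_i\,\frac{P_{ii}}{\tau_i}\Bigr)^{1+\gamma}
  \preceq\sum_i\tau_i^{-\gamma}(P^{1+\gamma})_{ii}
  =\sum_i\tau_i^{-\gamma}(L^*L)_{ii}
  =\sigma_\star^{\gamma/2}\rho_B\,\sigma_\star^{\gamma/2}.
\]
Thus $N_\star\sigma_\star\preceq\rho_B$. Operator monotonicity of the logarithm gives $\rel{\sigma_\star}{\rho_B}\le-\log N_\star=\gamma J_\star$.
\end{proof}

\section{Barycenters}\label{sec:bary}

Let $1<p\le2$, and let $A_i\succeq0$ and $w_i>0$ be as in Theorem~\ref{thm:bary}. Set $q=p$ and $t=p/2$, so that $\theta=(2-p)/p$. Define
\[
  \Ec(X):=\bigoplus_iw_i^{1/t}A_i^{1/2}XA_i^{1/2}\qquad\text{on }\bigoplus_i\ran A_i.
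\]
This map is nondegenerate because $\bar A\succ0$. For $X\succ0$, the singular value decompositions of the matrices $X^{1/2}A_i^{1/2}$ give
\begin{equation}\label{eq:bary-gradient}
  \Psi(X)=\trace S(X),\qquad \Ec^*(\Ec(X)^{t-1})=X^{-1/2}S(X)X^{-1/2}.
\end{equation}
We recall the radial reduction of \citet[Lemma~C.1]{sra2026}. If $X^p=u\sigma$ with $u\ge0$ and $\sigma\in\dd_n$, then $\Fc_w(X)=u-2\sqrt u\,N(\sigma)^t+\sum_iw_i\trace A_i^p$. The barycenter is therefore unique, and
\begin{equation}\label{eq:radial}
  X_\star^p=N_\star^p\sigma_\star,\qquad
  \Fc_w(X_\star)=\sum_iw_i\trace A_i^p-\trace X_\star^p,\qquad
  S(X_\star)=X_\star^p.
\end{equation}
The last identity follows from \eqref{eq:euler} and \eqref{eq:bary-gradient}.

The map $\Lc_p$ has no normalization step. The next estimate shows that it needs none.

\begin{prop}[Entropy decrease]\label{prop:decrease}
For every $X\succ0$,
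\begin{equation}\label{eq:decrease}
  \boxed{\ \rel{X_\star^p}{\Lc_p(X)^p}\le\theta\Bigl(\rel{X_\star^p}{X^p}-\bigl(\Fc_w(X)-\Fc_w(X_\star)\bigr)\Bigr),\ }
\end{equation}
and $\Fc_w(X)-\Fc_w(X_\star)\le\rel{X_\star^p}{X^p}$.
\end{prop}

\begin{proof}
Scaling $X$ and all $A_i$ by $\lambda>0$ scales $X_\star$ and $\Lc_p(X)$ by $\lambda$, and every term in the statement by $\lambda^p$. We may thus assume $N_\star=1$, so that $X_\star^p=\sigma_\star$.

Write $X^p=u\sigma$ with $\sigma\in\dd_n$, and let $h$ and $\delta$ be as in the proof of Theorem~\ref{thm:main}. For fixed data, $\Lc_p$ is homogeneous of degree zero, so \eqref{eq:bary-gradient} gives $\Lc_p(X)^p=R(\sigma)$. By \eqref{eq:unnormalized} and $\trace R(\sigma)\le1$,
\[
  \rel{\sigma_\star}{R(\sigma)}\le\trace\sigma_\star\bigl(\log\sigma_\star-\log R(\sigma)\bigr)\le\theta(h-\delta).
\]
Since $\Psi(X)=\sqrt u\,N(\sigma)^t$, we have $\delta=\log u-2\log\Psi(X)$. Using $\log x\le x-1$,
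\begin{align*}
  h-\delta&=\trace\sigma_\star(\log\sigma_\star-\log X^p)+2\log\Psi(X)\\
  &\le\rel{\sigma_\star}{X^p}-\bigl(u-2\Psi(X)+1\bigr).
\end{align*}
The last bracket equals $\Fc_w(X)-\Fc_w(X_\star)$, which proves \eqref{eq:decrease}. The second claim follows because $h-\delta\ge0$ by \eqref{eq:forward}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:bary}}]
Put $h_k:=\rel{X_\star^p}{X_k^p}$. By Proposition~\ref{prop:decrease},
\[
  \Fc_w(X_k)-\Fc_w(X_\star)\le h_k\le\theta^kh_0.
\]
The Araki--Lieb--Thirring inequality \citep{araki1990} gives $\trace(A^{1/2}BA^{1/2})^t\ge\trace A^tB^t$ for $t\le1$. Together with \eqref{eq:klein}, it yields
\[
  D_p(X_k,X_\star)^2\le\pnorm{X_k^{p/2}-X_\star^{p/2}}2^2\le h_k.
\]

It remains to prove $h_0\le\Fc_w(X_\star)$. We compare $X_\star$ with the arithmetic mean, as \citet{bhatia2019} do at $p=1$. The power $1/t\in[1,2)$ is operator convex, so \eqref{eq:radial} gives
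\[
  X_\star^2=S(X_\star)^{1/t}\preceq\sum_iw_iX_\star^{1/2}A_iX_\star^{1/2}=X_\star^{1/2}\bar AX_\star^{1/2}.
\]
Hence $X_\star\preceq\bar A$ and $\log X_\star\preceq\log\bar A$. By convexity of $X\mapsto\trace X^p$,
\[
  h_0\le\trace\bar A^p-\trace X_\star^p\le\sum_iw_i\trace A_i^p-\trace X_\star^p=\Fc_w(X_\star).\qedhere
\]
\end{proof}

\begin{rmk}[Scope]\label{rem:scope}
Proposition~\ref{prop:decrease} gives the factor $(2-p)/p$ from every positive definite start. Only the prefactor in \eqref{eq:bary-rate} uses $X_0=\bar A$. The factor tends to one as $p\downarrow1$, and we claim no linear rate at $p=1$. We do not know whether $\Tc$ obeys a global bound like \eqref{eq:bary-rate}.
\end{rmk}

\section*{AI usage}
The proofs and the text of this paper were produced by an AI system. No numerical experiments were run, and no claim depends on one.

\appendix

\section{The exact range of the two exponents}\label{app:range}

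\begin{prop}[Necessity]\label{prop:necessity}
If $(a,b)$ violates \eqref{eq:range}, then \eqref{eq:dpi} fails for some completely positive $\Ec:\mm_2\to\mm_2$, some states $\rho,\omega\succ0$ satisfying \eqref{eq:balance}, and some $W\succ0$.
\end{prop}

\begin{proof}
The substitution \eqref{eq:Lambda} is invertible. It therefore suffices to find a unital completely positive $\Lambda$ with $\Lambda^*(\omega)=\rho$, and $M\succ0$ with $\ell_a^\rho(M)>\ell_b^\omega(\Lambda(M))$.

If $a>b$, let $\Lambda$ be the identity and let $M$ not commute with $\rho=\omega$. Lemma~\ref{lem:exponent} gives the strict inequality.

If $b<0$, let $\Lambda$ delete the off-diagonal entries, let $\omega$ be nondiagonal, and put $\rho:=\Lambda(\omega)$. Take $M=\diag(1,2)$, which commutes with $\rho$ but not with $\omega$. By Lemma~\ref{lem:exponent},
\[
  \ell_a^\rho(M)=\trace\rho\log M=\ell_0^\omega(M)>\ell_b^\omega(M)=\ell_b^\omega(\Lambda(M)).
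\]

If $a>1$, take a small $y>0$ and $v_\pm:=(\sqrt{1-y},\pm\sqrt y)^{\mathsf T}$, and set
\[
  \Lambda(Z):=\diag(v_+^*Zv_+,\,v_-^*Zv_-),\quad
  \omega:=\tfrac12I,\quad
  \rho:=\diag(1-y,y),\quad
  M:=\begin{bmatrix}1&\frac12\\[1pt]\frac12&1\end{bmatrix}.
\]
Then $\ell_b^\omega(\Lambda(M))=\frac12\log(1-y(1-y))=-y/2+O(y^2)$. The eigenvalues of $\rho^{a/2}M\rho^{a/2}$ are $(1-y)^a$ and $\frac34y^a$, each up to a factor $1+O(y^a)$. Its eigenvectors make an angle $O(y^{a/2})$ with the coordinate axes. Hence $\ell_a^\rho(M)=y\log\frac34+O(y^a\log\frac1y)$. Since $a>1$ and $\log\frac34>-\frac12$, the strict inequality holds for small $y$.
\end{proof}

\section{The asymptotic rate of the original iteration}\label{app:local}

\citet[Remark~5.9]{sra2026} suggests examining the derivative of $\Tc$ at the barycenter. Its spectrum is bounded by the same factor as in Theorem~\ref{thm:bary}.

\begin{prop}[Spectrum at the barycenter]\label{prop:local}
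Let $1<p\le2$, $A_i\succ0$ and $w_i>0$. The derivative $\Tc'(X_\star)$ has its spectrum in $[0,\theta]$, where $\theta=(2-p)/p$. Consequently, for every $X_0\succ0$,
\[
  \limsup_{k\to\infty}\pnorm{\Tc^k(X_0)-X_\star}2^{1/k}\le\frac{2-p}p.
\]
\end{prop}

\begin{proof}
Let $t=p/2$. The gradient of $D_p(X,Y)^2$ in $X$ is
\[
  g(X,Y)=p\bigl(X^{p-1}-X^{-1/2}(X^{1/2}YX^{1/2})^tX^{-1/2}\bigr).
\]
By \eqref{eq:T}, $g(X,\Tc(X))=\nabla\Fc_w(X)$. Work in an eigenbasis of $X_\star$, with eigenvalues $x_j$, and read divided differences as derivatives when $x_j=x_k$. At $(X_\star,X_\star)$, the derivative of $g$ in $Y$ is $-\Cc$, where $\Cc$ is entrywise multiplication by $p(x_j^p-x_k^p)/(x_j^2-x_k^2)>0$. Since $g(X,X)=0$, the derivative in $X$ is $\Cc$. Writing $\Hc$ for the Hessian of $\Fc_w$ at $X_\star$, we obtain
\[
  \Tc'(X_\star)=\mathrm{id}-\Cc^{-1}\Hc.
\]
It suffices to show that $(1-\theta)\Cc\preceq\Hc\preceq\Cc$.

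Since $\Psi$ is concave, $\Hc$ dominates the Hessian of $\trace X^p$. That Hessian is entrywise multiplication by $p(x_j^{p-1}-x_k^{p-1})/(x_j-x_k)$. With $x_j/x_k=e^{2u}$, the ratio of this multiplier to that of $\Cc$ is
\[
  1-\frac{\sinh((2-p)u)}{\sinh(pu)}\ge1-\theta,
\]
by convexity of $\sinh$ on $[0,\infty)$. This is the lower bound.

For the upper bound we use the partition inequality \citep[Theorem~1.2]{sra2026}: if $1\le p\le2$, $P_i\succeq0$ and $P=\sum_iP_i\succ0$, then $\sum_i\pnorm{P_i^{1/p}P^{-1/p}Z}p^p\ge\pnorm Zp^p$ for every $Z$. Take $P_i=w_i(X_\star^{1/2}A_iX_\star^{1/2})^t$, so that $P=X_\star^p$, and take $Z=X_\star^{1/2}Y^{1/2}$. The result is $\Psi(Y)\ge\trace(X_\star^{1/2}YX_\star^{1/2})^t$. By \eqref{eq:radial}, this means
\[
  \Fc_w(Y)-\Fc_w(X_\star)\le D_p(Y,X_\star)^2.
\]
Both sides vanish to first order at $Y=X_\star$, so $\Hc\preceq\Cc$.

The iterates converge to $X_\star$ by \citet[Theorem~5.8]{sra2026}. In the norm defined by $\Cc$, the derivative $\Tc'(X_\star)$ is self-adjoint and has norm at most $\theta$. The asymptotic bound follows.
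\end{proof}

\end{document}
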